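\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs,geometry,algorithm,algorithmic}
\bibpunct{(}{)}{;}{a}{}{;}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{How Small Can the Covariance Gap Be\\ in Panels with Unknown Clusters?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{cai} recovers unknown clusters from a long panel, assuming that every nonzero covariance between units exceeds a fixed gap in absolute value. Recovery is impossible if the gap is $o(T^{-1/2})$. We ask how small it can be when the goal is a confidence interval. We study the mean of a panel with $N=\lceil T^c\rceil$ units, $c>1$, and sub-Gaussian errors that are i.i.d.\ over time. If the gap is polynomially smaller than $\min\{N/T^2,T^{-2/3}\}$, every uniformly valid confidence set has expected length polynomially larger than $(NT)^{-1/2}$, even when the data are i.i.d.\ standard normal. For $c\le2$ this threshold is sharp. If the gap is polynomially larger, one interval is uniformly valid and has oracle length whenever the clusters are independent and have at most $\log T$ units. Inference thus remains possible at gaps where recovery is not. For $c>2$ our upper and lower bounds do not meet.
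\end{abstract}

\section{Introduction}

Suppose a researcher observes the panel
\[
Y_{it}=\beta+U_{it}\quad,\quad E[U_{it}]=0\quad,\quad i\in[N],\ t\in[T],
\]
and wants a confidence interval for $\beta$ without knowing which units are correlated. \citet{cai} proposes to threshold the estimated long-run correlations and treat the connected components as clusters. His key condition, Assumption 5(c), is a gap: each covariance between units is either zero or at least $\underline\sigma$ in absolute value, where $\underline\sigma>0$ is fixed. The clusters are then recovered exactly, and he derives size control from recovery.

It is natural to ask how quickly $\underline\sigma$ may shrink. Two standard arguments bracket the answer. Thresholding finds every covariance well above $T^{-1/2}$, and no method finds those well below. In the other direction, a common shock too rare to appear in the sample can shift $\beta$ by nearly $1/T$, as in \citet{bs}. This exceeds the usual standard error when $N\gg T$. Such a shock creates covariances of only about $1/T$, so any polynomially larger gap excludes it. Neither argument covers gaps between $1/T$ and $T^{-1/2}$.

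We show that neither endpoint is the answer. Let $N=\lceil T^c\rceil$ with $c>1$, and let the errors be sub-Gaussian and i.i.d.\ over time. Our main result is a lower bound at
\[
\underline\sigma^*=\min\left\{N/T^2,\ T^{-2/3}\right\}.
\]
If the gap is polynomially smaller than $\underline\sigma^*$, any confidence set that has length $O_p((NT)^{-1/2})$ on i.i.d.\ normal data has worst-case coverage tending to zero. This applies to every procedure, whether or not it estimates clusters. The proof constructs binary panels that respect the gap, have a shifted mean, and cannot be told apart from fair coin flips.

We then show that the bound is sharp for $1<c\le2$. We add a checking step to Cai's algorithm. The resulting interval is uniformly valid when the gap is polynomially larger than $\underline\sigma^*$. It has oracle length whenever the clusters are independent and have at most $\log T$ units, even if they cannot be recovered. Table \ref{tab} summarizes the results, including the range $c>2$, where we do not determine the critical gap.

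\begin{table}[h]\centering\small
\begin{tabular}{lll}\toprule
$N=\lceil T^c\rceil$ & Gap for recovery & Gap for inference\\\midrule
$0<c<1$ & $T^{-1/2}$ & none needed\\
$1<c\le4/3$ & $T^{-1/2}$ & $N/T^2$\\
$4/3\le c\le2$ & $T^{-1/2}$ & $T^{-2/3}$\\
$c>2$ & $T^{-1/2}$ & between $T^{-2/3}$ and $\min\{N^{1/3}T^{-4/3},T^{-1/2}\}$\\\bottomrule
\end{tabular}
\caption{Critical gaps under Assumption \ref{a1}, up to factors $T^{o(1)}$.}\label{tab}
\end{table}

Section \ref{s2} sets out the model. Section \ref{s3} gives the construction, the interval and the results. Section \ref{s4} discusses earlier work and Section \ref{s5} concludes. All proofs are in the appendix.

\section{Model and Assumptions}\label{s2}

Throughout, $N=\lceil T^c\rceil$ for a fixed $c$, $\ell=\log T$, and $T\to\infty$. Laws may change with $T$. Fix constants $C_0\ge4$ and $0<v_0\le1/2$.

\begin{assumption}[Model]\label{a1}
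$Y_{it}=\beta+U_{it}$, where the vectors $(U_{1t},\dots,U_{Nt})$ are i.i.d.\ over $t$ and
\[
E[U_{it}]=0\quad,\quad E\exp(U_{it}^2/C_0)\le2\quad,\quad v:=\Var\Big(N^{-1/2}\sum_{i=1}^NU_{it}\Big)\ge v_0 .
\]
\end{assumption}

This is Cai's regression with a constant regressor and no serial dependence. The long-run covariance is then $\sigma_{ij}=E[U_{it}U_{jt}]$. As in his paper, tails are restricted at the unit level and the joint law need not be Gaussian. The simplification strengthens our lower bound, but it restricts our upper bound.

\begin{assumption}[Gap]\label{a2}
For all $i\ne j$, either $\sigma_{ij}=0$ or $|\sigma_{ij}|\ge\underline\sigma=T^{-a}$.
\end{assumption}

The clusters are the connected components of the graph of nonzero covariances. Their number and sizes are unrestricted.

\begin{definition}
$\mathcal P(a)$ is the set of laws satisfying Assumptions \ref{a1} and \ref{a2}. $\mathcal B$ is the set of laws satisfying Assumption \ref{a1} whose units split into mutually independent groups of size at most $\ell$. No gap is imposed in $\mathcal B$.
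\end{definition}

\begin{definition}
Fix $\alpha\in(0,1)$ and let $|\CI|$ be the Lebesgue measure of a confidence set $\CI$. The set is \emph{valid} on $\mathcal P$ if $\liminf_T\inf_{P\in\mathcal P}P(\beta\in\CI)\ge1-\alpha$. It has \emph{oracle length} on $\mathcal B$ if, uniformly over $\mathcal B$,
\[
\frac{|\CI|}{2\,\Phi^{-1}(1-\alpha/2)\sqrt{v/(NT)}}\overset{p}{\to}1 .
\]
\end{definition}

The denominator is the asymptotic length of the usual interval with known clusters. Our results involve the exponents
\[
a^*(c)=\max\Big\{2-c,\ \frac23\Big\}\quad,\quad \bar a(c)=\max\Big\{2-c,\ \min\Big\{\frac23,\frac{4-c}3\Big\},\ \frac12\Big\},
\]
which coincide for $c\le2$.

\section{The Limits of Inference}\label{s3}

A heuristic count explains the exponents. Omitted covariances affect the standard error only if their absolute sum is at least of order $N$. By the gap, their $k$th powers then sum to at least order $N\underline\sigma^{k-1}$ for even $k$. The natural estimator of this sum combines $k$ periods at a time and has noise $NT^{-k/2}$. It can also miss a contribution $N^2T^{-k}$ from $k$-tuples of periods that are too rare to be observed. For $T\le N\le T^2$, order two therefore needs $\underline\sigma\gg N/T^2$ and order four needs $\underline\sigma\gg T^{-2/3}$. We first construct panels that defeat every statistic below these levels. We then give an interval that works above them.

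\subsection{Panels that Look Independent}\label{s31}

Fix $c>1$, $a^*(c)<a\le1$ and $0<\lambda'<a-a^*(c)$. Put
\[
M=\lceil NT^{a-\lambda'}\rceil\quad,\quad\kappa=N/M\quad,\quad\rho=2\ell^2T^{-a}\quad,\quad\theta=1/(T\ell).
\]
For some $\delta>0$ and all large $T$,
\begin{equation}\label{rates}
T^2/M\le T^{-\delta}\quad,\quad T^2\kappa^3\le T^{-\delta}\quad,\quad1/T\le\rho\le\kappa .
\end{equation}
Let $p$ be the smaller root of $\rho^2(12p-36p^2)=1/M$, so that $p\asymp1/(M\rho^2)\to0$. Let $\xi$ equal $1$, $-2$ and $0$ with probabilities $8p$, $p$ and $1-9p$. Then $E\xi=6p$ and $E\xi^3=0$, so $s=\rho(\xi-6p)$ satisfies
\begin{equation}\label{mom}
Es=0\quad,\quad Es^2=1/M\quad,\quad|Es^3|\le C/(M^2\rho)\quad,\quad|s|\le3\rho .
\end{equation}

For $j<i$, let $s_{ij}=\rho(\xi_{ij}-6p)$ be independent copies of $s$, and write $s_i=(s_{ij})_{j<i}$. Independently draw i.i.d.\ vectors $\gamma_i\sim\mathrm N(0,I_M)$. We build $x_1,\dots,x_N\in\mathbb R^M$ in turn. Let $X_i$ have rows $x_1',\dots,x_i'$ and let $\Gamma_i=X_iX_i'/M$. Set $x_1=\gamma_1$ and
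\begin{equation}\label{rows}
x_i=X_{i-1}'\Gamma_{i-1}^{-1}s_i+\Big(I-\frac1MX_{i-1}'\Gamma_{i-1}^{-1}X_{i-1}\Big)\gamma_i .
\end{equation}
The matrix in parentheses projects onto the orthogonal complement of the earlier rows. Since $M>N$, every $\Gamma_i$ is almost surely invertible. Moreover, $x_i'x_j/M=s_{ij}$ exactly. By induction, the law of $X_N$ is invariant under right multiplication by any orthogonal matrix. Let $\phi_{i\omega}$ be $x_{i\omega}/\ell$ clipped to $[-1,1]$.

Put $\epsilon=6(1-\theta)p\rho/\ell^2$ and $\beta_T=\sqrt{\theta\epsilon}$. For $|\beta|\le\beta_T$, let $V$ take the values $\pm\sqrt{(\epsilon+\beta^2)/\theta}$ and have mean $\beta/\theta$. This is possible because $\beta^2\le\theta\epsilon$. Also $V^2\le2\epsilon/\theta\le CT^2/M\le1$.

\begin{definition}
Given $X=X_N$, the law $P_{X,\beta}$ generates each period independently as follows. With probability $\theta$, draw $V$ and set $f_i=V$ for all $i$. Otherwise, draw $\omega$ uniformly from $[M]$ and a fair sign $\zeta$, and set $f_i=\zeta\phi_{i\omega}$. Then draw $Y_{it}\in\{-1,1\}$ independently over $i$ with means $f_i$.
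\end{definition}

Each $Y_{it}$ has mean $\beta$. If no entry is clipped, then for $j<i$,
\begin{equation}\label{cov}
\sigma_{ij}=(1-\theta)s_{ij}/\ell^2+\epsilon=2(1-\theta)T^{-a}\xi_{ij}.
\end{equation}
The rare shock moves the mean and adds $\epsilon$ to every covariance. The ordinary periods cancel $\epsilon$ exactly, except on a sparse random graph where the covariances respect the gap. This graph is hard to detect because the inner products $s_{ij}$ have nearly the same first three moments as those of independent Gaussian rows.

\subsection{Checking Estimated Clusters}

Given a partition of the units, let $\mathcal D$ be the set of ordered pairs in different cells. For $z^1,\dots,z^k\in[-1,1]^N$, define
\[
K(z^1,\dots,z^k)=\sum_{(i,j)\in\mathcal D}\ \prod_{r=1}^kz^r_iz^r_j .
\]

\begin{definition}[Check of order $k$]
Take $k$ blocks of vectors $z^r_1,\dots,z^r_n$, $r\in[k]$. For $J\subseteq[k]$ and $t_J\in[n]^J$, let $\bar K_J(t_J)$ be the average of $K(z^1_{t_1},\dots,z^k_{t_k})$ over the indices $t_r$ with $r\notin J$. The check passes at level $b$ if
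\[
|\bar K_J(t_J)|\le b\,n^{-(k-|J|)/2}\quad\text{for all }J\subseteq[k]\text{ and all }t_J .
\]
\end{definition}

The case $J=\emptyset$ is a conventional test statistic. The other inequalities let us infer that the expectation of this statistic is small when its realized value is small.

\begin{algorithm}[h]\small
\caption{Checked Interval}\label{alg}
\begin{algorithmic}[1]
\STATE On the first $\lfloor T/2\rfloor$ periods, link two units if their sample covariance is at least $\ell/\sqrt T$ in absolute value. Let $\hat g$ be the partition into connected components, with cross pairs $\mathcal D$.
\STATE Pair off the remaining periods. For each pair $(t,t')$, form the vector $z$ with entries $(Y_{it}-Y_{it'})/\ell$ clipped to $[-1,1]$. Form $\lceil\ell\rceil$ disjoint batches, each with four blocks of $n=\lfloor T/(16\lceil\ell\rceil)\rfloor$ vectors.
\STATE In each batch, run the check of order 2 on the first two blocks and the check of order 4 on all four, at level $b=N\ell^6$.
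\STATE On the full sample, compute the grand mean $\bar Y$, the sample covariances $\hat\sigma_{ij}$, and
\[
\hat v=\frac1N\sum_{(i,j)\notin\mathcal D}\hat\sigma_{ij}\quad,\quad\hat S_t=\frac1{\sqrt N}\sum_i(Y_{it}-\bar Y).
\]
\STATE Accept if every cell of $\hat g$ has at most $\ell$ units, every check passes, $\max_t|\hat S_t|\le\ell^2$, and $T^{-1}\sum_t\hat S_t^2\ge\hat v-1/\ell$.
\STATE On acceptance, report $\bar Y\pm\Phi^{-1}(1-\alpha/2)\sqrt{\hat v/(NT)}$. Otherwise report $\bar Y\pm\ell/\sqrt T$.
\end{algorithmic}
\end{algorithm}

Step 1 of Algorithm \ref{alg} is Cai's procedure applied to covariances. The algorithm runs in polynomial time and does not use $a$. Its logarithmic factors are chosen to simplify the proofs and are not tuned for practice.

\subsection{Theoretical Results}

\begin{theorem}[Lower Bound]\label{t1}
Let $c>1$, $a>a^*(c)$ and $0<\lambda<\min\{a,1\}-a^*(c)$. Under $P_0$, let the $Y_{it}$ be i.i.d.\ standard normal, or i.i.d.\ fair signs. Then every sequence of possibly randomized confidence sets satisfies
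\[
\inf_{P\in\mathcal P(a)}P(\beta\in\CI)\ \le\ P_0\Big(|\CI|>\frac{T^{\lambda/2}}{\sqrt{NT}}\Big)+o(1).
\]
In the case of fair signs, the infimum may be restricted to laws with binary outcomes.
\end{theorem}

A valid set therefore exceeds the oracle length by a power of $T$, with $P_0$-probability at least $1-\alpha-o(1)$.

\begin{remark}
The binary laws in the proof satisfy Assumptions 1--5 of \citet{cai}, with $\underline\sigma=T^{-a}$ and all other constants fixed. The lower bound therefore applies to his model. Their covariance graph is Erd\H{o}s--R\'enyi with polynomially growing mean degree, so it is connected with probability tending to one. Requiring distinct clusters to be fully independent would thus not remove the bound.
\end{remark}

\begin{theorem}[Upper Bound]\label{t2}
Let $c>1$ and $0<a<\bar a(c)$. The interval of Algorithm \ref{alg} is valid on $\mathcal P(a)\cup\mathcal B$ and has oracle length on $\mathcal B$.
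\end{theorem}

Since $P_0\in\mathcal B$, the two theorems give the following.

\begin{corollary}[Critical Gap]
Let $1<c\le2$. A confidence set that is valid on $\mathcal P(a)$ and has oracle length on $\mathcal B$ exists if $0<a<a^*(c)$. None exists if $a>a^*(c)$.
\end{corollary}

\begin{remark}
For $a>1/2$ the clusters cannot be recovered, even within $\mathcal P(a)\cap\mathcal B$. Giving two units of a standard normal panel the covariance $T^{-a}$ changes the clusters, but the Kullback--Leibler divergence is only $-\frac T2\log(1-T^{-2a})\to0$. For $1/2<a<\bar a(c)$, Theorem \ref{t2} therefore gives inference without recovery.
\end{remark}

\begin{remark}
For $c<1$ no gap is needed. Assumption \ref{a1} makes $S_t=N^{-1/2}\sum_iU_{it}$ sub-Gaussian with variance proxy $CN$, so $ES_t^4\le\ell^2Nv+o(1)=o(Tv^2)$. The $t$-interval based on the $T$ cross-sectional averages is then valid and has oracle length.
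\end{remark}

\section{Relation to Existing Literature}\label{s4}

\subsection{\citet{cai} and Other Robust Standard Errors}

The closest paper is \citet{cai}, from which we take the gap condition and the thresholding step. His setting includes regressors, serial dependence and short intervals with a few large clusters, none of which Theorem \ref{t2} covers. \citet{bcl} replace the gap with approximate sparsity, which makes the covariances below their threshold negligible in total. We impose no sparsity, and Algorithm \ref{alg} uses the data to verify that the omitted covariances are negligible. Neither paper gives a lower bound.

\citet{dk} avoid clusters by averaging over units first. With jointly normal errors that are i.i.d.\ over time, the $t$-interval based on these averages is exact for any covariance matrix. The problem we study therefore does not arise in Gaussian models. Theorem \ref{t1} shows that this interval has worst-case coverage tending to zero on $\mathcal P(a)$ when $c>1$ and $a>a^*(c)$.

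\subsection{Impossibility Results}

Rare shocks as an obstacle to inference go back to \citet{bs}. The step from coverage of false values to length is due to \citet{pratt}. \citet{lp} explain why consistent model selection does not give uniformly valid inference, and \citet{hn} find the separation needed for adaptive confidence bands.

For clustered data, \citet{ks} show that the mean cannot be consistently discriminated from a single cross-section with unrestricted dependence. \citet{menzel} and \citet{hlsw} obtain impossibility results and length bounds for two-way clustering along known dimensions. In our setting the cross-section is observed repeatedly and its covariances obey a gap. To our knowledge, no earlier lower bound applies to gaps polynomially larger than $1/T$. Nor do we know of an interval shown to be valid on $\mathcal P(a)$ with oracle length on $\mathcal B$ for any $a>1/2$ and $c>1$.

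\subsection{Tests for Clustering and for Covariance Structure}

The tests of \citet{im} and \citet{mnw} control the probability of rejecting a correct clustering. We need uniform control of the probability of accepting a harmful one. Our statistic for $J=\emptyset$ is a split-sample version of the U-statistics of \citet{hxwp}. \citet{cm} show that the order-two statistic is rate optimal against Gaussian alternatives separated in Frobenius norm, and \citet{dkane} show that contamination makes this problem much harder. Our Lemma \ref{l3} holds for every bounded law, at the cost of the term $N^2n^{-k}$.

Several proof devices have precedents. The comparison of sampling with and without replacement is as in \citet{df}. \citet{bg} use an entropy chain rule for Wishart matrices, and \citet{cl} use moment matching with Hermite expansions. Lemma \ref{l3} is in the spirit of the Hoffmann-J{\o}rgensen inequalities for U-statistics in \citet{glz}. Lemma \ref{l4} is an elementary bounded-size case of the expectation-threshold phenomenon; see \citet{fknp}.

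\section{Conclusion}\label{s5}

For the mean of a sub-Gaussian panel that is i.i.d.\ over time, with $N=\lceil T^c\rceil$ and $1<c\le2$, the critical gap for oracle inference is $\min\{N/T^2,T^{-2/3}\}$ up to a factor $T^{o(1)}$. This is polynomially smaller than the gap needed to recover the clusters. The lower bound holds for every $c>1$. We leave open the boundary case $a=a^*(c)$, the exact exponent for $c>2$, and an upper bound with regressors or serial dependence.

\begin{thebibliography}{99}\small
\bibitem[Bahadur and Savage(1956)]{bs} Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\bibitem[Bai et al.(2024)]{bcl} Bai, J., S. H. Choi and Y. Liao (2024). Standard errors for panel data models with unknown clusters. \emph{J. Econometrics} 240.
\bibitem[Bubeck and Ganguly(2018)]{bg} Bubeck, S. and S. Ganguly (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}
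\bibitem[Cai and Low(2011)]{cl} Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\bibitem[Cai and Ma(2013)]{cm} Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19.
\bibitem[Cai(2021)]{cai} Cai, Y. (2021). Panel data with unknown clusters. arXiv:2106.05503.
\bibitem[Diaconis and Freedman(1980)]{df} Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \emph{Ann. Probab.} 8.
\bibitem[Diakonikolas and Kane(2021)]{dkane} Diakonikolas, I. and D. M. Kane (2021). The sample complexity of robust covariance testing. \emph{COLT}.
\bibitem[Driscoll and Kraay(1998)]{dk} Driscoll, J. C. and A. C. Kraay (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Rev. Econ. Stat.} 80.
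\bibitem[Frankston et al.(2021)]{fknp} Frankston, K., J. Kahn, B. Narayanan and J. Park (2021). Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194.
\bibitem[Gin\'e et al.(2000)]{glz} Gin\'e, E., R. Lata{\l}a and J. Zinn (2000). Exponential and moment inequalities for U-statistics. \emph{High Dimensional Probability II}.
\bibitem[He et al.(2021)]{hxwp} He, Y., G. Xu, C. Wu and W. Pan (2021). Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49.
\bibitem[Hoffmann and Nickl(2011)]{hn} Hoffmann, M. and R. Nickl (2011). On adaptive inference and confidence bands. \emph{Ann. Statist.} 39.
\bibitem[Hounyo et al.(2026)]{hlsw} Hounyo, U., J. Lin, X. Song and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.
\bibitem[Ibragimov and M\"uller(2016)]{im} Ibragimov, R. and U. K. M\"uller (2016). Inference with few heterogeneous clusters. \emph{Rev. Econ. Stat.} 98.
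\bibitem[Kojevnikov and Song(2023)]{ks} Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.
\bibitem[Leeb and P\"otscher(2005)]{lp} Leeb, H. and B. M. P\"otscher (2005). Model selection and inference: Facts and fiction. \emph{Econometric Theory} 21.
\bibitem[MacKinnon et al.(2023)]{mnw} MacKinnon, J. G., M. {\O}. Nielsen and M. D. Webb (2023). Testing for the appropriate level of clustering in linear regression models. \emph{J. Econometrics} 235.
\bibitem[Maurer and Pontil(2009)]{mp} Maurer, A. and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. \emph{COLT}.
\bibitem[Menzel(2021)]{menzel} Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.
\bibitem[Pratt(1961)]{pratt} Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56.
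\bibitem[Tropp(2012)]{tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\end{thebibliography}

\appendix
\section{Proofs}

We take $T$ large throughout. The constant $C$ may change from line to line, and $A\lesssim B$ means $A\le C\ell^CB$. A quantity is \emph{negligible} if it is $O(T^{-D})$ for every $D$, uniformly over the laws considered. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{Proof of Theorem \ref{t1}}

We use two lemmas about the construction in Section \ref{s31}. Let $\mathcal E_i=\{\|\Gamma_i-I\|\le2\ell\sqrt\kappa\}$, and let $\mathcal E_0$ be the sure event. These events decrease in $i$. On $\mathcal E_i$ we have $\|\Gamma_i^{-1}\|\le2$.

\begin{lemma}[Regularity of the Rows]\label{l1}
(a) $P(\mathcal E_N^c)$ is negligible. (b) Let $h=\lceil\ell\rceil$. For every $i$ and every $J\subseteq[M]$ with $|J|\le T$,
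\[
E\Big[1_{\mathcal E_{i-1}}\prod_{\omega\in J}(x_{i\omega}/\ell)^{2h}\Big]\le(5/\ell)^{h|J|}.
\]
\end{lemma}

\begin{lemma}[Indistinguishability]\label{l2}
Let $Q$ be the unconditional law of an $N\times T$ array of signs that, given $X$, are independent with means $\phi_{it}$. If $P_0$ is the law of i.i.d.\ fair signs, then $\KL(Q\|P_0)\to0$.
\end{lemma}

\subsubsection{Main Proof}

The class $\mathcal P(a)$ grows with $a$, so we may assume $a\le1$. Choose $\lambda'\in(\lambda,a-a^*(c))$. We first treat fair signs.

By Lemma \ref{l1} and Markov's inequality, outside an event of negligible probability, $\mathcal E_N$ holds and no entry of $X$ is clipped. For such $X$, equation (\ref{cov}) gives Assumption \ref{a2}. Conditioning on $(f_i)$ gives
\[
v\ge1-\frac1N\sum_iEf_i^2\ge1-2/\ell^2-\theta .
\]
Since also $|U_{it}|\le1+\beta_T$, we have $P_{X,\beta}\in\mathcal P(a)$ for all $|\beta|\le\beta_T$.

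Now draw $X$ and then a panel from $P_{X,\beta}$. With probability at least $1-T\theta-T^2/M\to1$, no rare shock occurs and the $T$ values of $\omega$ are distinct. The law of $X$ is invariant under signed permutations of its columns, so conditionally on this event the panel has law $Q$. By Lemma \ref{l2} and Pinsker's inequality, the unconditional law of the panel is within $o(1)$ of $P_0$ in total variation, uniformly in $\beta$. Writing $\mathrm{cov}_T$ for the infimum in the theorem, we obtain
\[
\mathrm{cov}_T\le E\big[P_{X,\beta}(\beta\in\CI)\big]+o(1)\le P_0(\beta\in\CI)+o(1)
\]
uniformly over $|\beta|\le\beta_T$. Averaging over $\beta$ in this interval gives, for any $w>0$,
\[
\mathrm{cov}_T\le P_0(|\CI|>w)+\frac{w}{2\beta_T}+o(1).
\]
Since $\beta_T^2\asymp T^{\lambda'}/(NT\ell^5)$, the choice $w=T^{\lambda/2}/\sqrt{NT}$ proves the claim.

For normal data, multiply each $Y_{it}$ by $|Z_{it}|$, where the $Z_{it}$ are independent standard normals. This turns fair signs into standard normals and does not increase total variation. It multiplies $\beta$ by $\sqrt{2/\pi}$ and the covariances (\ref{cov}) by $2/\pi$. The gap still holds because $4(1-\theta)/\pi>1$. The lower bound on $v$ is unchanged, and $E\exp((|Z_{it}|+\beta_T)^2/4)\to\sqrt2<2$. The same argument applies. \qed

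\subsubsection{Proof of Lemma \ref{l1}}

(a) Let $B$ be the off-diagonal part of $\Gamma_N$. It is a sum of independent centered symmetric matrices of norm at most $3\rho$, and $\|EB^2\|\le\kappa$. The matrix Bernstein inequality \citep[Theorem 1.4]{tropp} gives
\[
P(\|B\|>u)\le2N\exp\big(-u^2/(2\kappa+2\rho u)\big),
\]
which is negligible at $u=\ell\sqrt\kappa$. By (\ref{rows}), the $i$th diagonal entry of $\Gamma_N$ is
\[
R_i^2:=\|x_i\|^2/M=s_i'\Gamma_{i-1}^{-1}s_i+\chi^2_{M-i+1}/M .
\]
Outside an event of negligible probability, $\|B\|\le\ell\sqrt\kappa$ and the last term is within $\kappa+\ell/\sqrt M$ of one for all $i$. If $\mathcal E_{i-1}$ also holds, the first term is at most $2\|s_i\|^2\le2\|B\|^2\le2\ell^2\kappa$. Hence $|R_i^2-1|\le\ell\sqrt\kappa$. Induction on $i$ gives $\mathcal E_N$.

(b) By rotation invariance, given $\Gamma_N$, the vector $x_i$ is uniform on the sphere of radius $R_i\sqrt M$. Put $m=h|J|$. A standard normal vector $\gamma\in\mathbb R^M$ has independent length and direction, $E\|\gamma\|^{2m}\ge M^m$, and coordinates whose $2h$th moments are at most $(2h)^h$. Therefore
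\[
E\Big[\prod_{\omega\in J}x_{i\omega}^{2h}\,\Big|\,\Gamma_N\Big]\le(2hR_i^2)^m .
\]
On $\mathcal E_{i-1}$, $R_i^2\le2\|s_i\|^2+\|\gamma_i\|^2/M$. By Bernstein's inequality, the $L^m$ norm of $\|s_i\|^2$ is at most $C(\kappa+m\rho^2)$. That of $\|\gamma_i\|^2/M$ is at most $1+2m/M$. Since $m\le hT$, (\ref{rates}) gives $E[1_{\mathcal E_{i-1}}R_i^{2m}]\le2^m$. The result follows from $4h/\ell^2\le5/\ell$. \qed

\subsubsection{Proof of Lemma \ref{l2}}

\emph{Step 1: one row at a time.} Given $X_{i-1}$, row $i$ of the array is independent of the earlier rows. Its density with respect to the uniform law on $\{-1,1\}^T$ is
\[
q_i(y)=E\Big[\prod_{t=1}^T(1+y_t\phi_{it})\,\Big|\,X_{i-1}\Big].
\]
By the chain rule and convexity, $\KL(Q\|P_0)\le\sum_iE\int q_i\log q_i$. We have $q_1=1$. Each integral is at most $T\log2$, so by Lemma \ref{l1}(a) we may restrict the $i$th term to $\mathcal E_{i-1}$.

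Define $\tilde q_i$ like $q_i$, with $x_{it}/\ell$ in place of $\phi_{it}$. For $0\le q\le2^T$ and any real $\tilde q$,
\[
q\log q-q+1\le\min\{(q-1)^2,\,T|q-1|\}\le4(\tilde q-1)^2+2T|q-\tilde q| .
\]
The $L^1$ norm of $y\mapsto\prod_t(1+y_tu_t)$ is $\prod_t\max\{1,|u_t|\}$. If some $|u_t|>1$, this is at most $\sum_{J\ne\emptyset}\prod_{t\in J}u_t^{2h}$. Lemma \ref{l1}(b) therefore gives
\[
E\big[1_{\mathcal E_{i-1}}\|q_i-\tilde q_i\|_{L^1}\big]\le2\big\{(1+(5/\ell)^h)^T-1\big\},
\]
which is negligible. By Parseval's identity, it remains to show that, uniformly in $i\ge2$,
\begin{equation}\label{goal}
E\Big[1_{\mathcal E_{i-1}}\sum_{\emptyset\ne J\subseteq[T]}\ell^{-2|J|}m_J^2\Big]=o(1/N)\quad,\quad m_J:=E\Big[\prod_{t\in J}x_{it}\,\Big|\,X_{i-1}\Big].
\end{equation}

\emph{Step 2: the moments are multilinear forms.} Write $\Gamma=\Gamma_{i-1}$ and $W=\Gamma^{-1/2}X_{i-1}$, with columns $W_t$. Define
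\[
\psi(u)=e^{-u^2/(2M)}Ee^{su},\quad\Psi(w)=\prod_{j<i}\psi(w_j),\quad F(w)=\Psi(\Gamma^{-1/2}w)\exp\Big(\frac{w'(\Gamma^{-1}-I)w}{2M}\Big).
\]
By (\ref{rows}), $E[e^{z'x_i}\mid X_{i-1}]=e^{\|z\|^2/2}F(Wz)$ for $z\in\mathbb R^M$. Differentiate once in each coordinate of $J$ at $z=0$. Every term in which the first factor is differentiated vanishes. With $k=|J|$, we get
\[
m_J=D^kF(0)[W_t:t\in J].
\]

\emph{Step 3: comparison with Gaussian columns.} Given $\Gamma$, the matrix $W/\sqrt M$ is distributed as the first $i-1$ rows of a uniform orthogonal matrix. Let $Z$ be an $M\times k$ standard normal matrix with Gram--Schmidt decomposition $Z=OR$. The frame $O$ is uniform and independent of the triangular matrix $R$. The entries of $R$ are independent, those above the diagonal are centered, and $R_{tt}^2\sim\chi^2_{M-t+1}$. In particular, $(ER_{tt})^2\ge M-t\ge M/2$. For any $k$-linear form $\Lambda$, it follows that
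\[
E[\Lambda(Z_1,\dots,Z_k)\mid O]=\Lambda(O_1,\dots,O_k)\prod_{t=1}^kER_{tt}.
\]
Jensen's inequality gives $M^kE\Lambda(O_1,\dots,O_k)^2\le2^k\|\Lambda\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Hence $E[m_J^2\mid\Gamma]\le2^k\|D^kF(0)\|_F^2$. For an entire function $f$ and $r>0$, put
\[
\|f\|_r^2=\sum_{k\ge0}\frac{r^k}{k!}\|D^kf(0)\|_F^2 .
\]
Since $F(0)=1$, $\binom Tk\le T^k/k!$ and $\ell^2\ge2$,
\begin{equation}\label{fock}
E\Big[\sum_{J\ne\emptyset}\ell^{-2|J|}m_J^2\,\Big|\,\Gamma\Big]\le\|F\|_T^2-1 .
\end{equation}

\emph{Step 4: bounding the norm.} We use four facts.
\begin{itemize}
\item[i.] $\|fg\|_r\le\|f\|_{2r}\|g\|_{2r}$. Indeed, by Leibniz's rule and Cauchy--Schwarz, $\|D^k(fg)\|_F^2\le2^k\sum_j\binom kj\|D^jf\|_F^2\|D^{k-j}g\|_F^2$.
\item[ii.] $\|f(A\,\cdot)\|_r\le\|f\|_{r\|A\|^2}$, by the chain rule. In particular, the norm is rotation invariant.
\item[iii.] The norm is multiplicative over functions of distinct coordinates, because $\|f\|_r^2=\sum_\nu r^{|\nu|}(\partial^\nu f(0))^2/\nu!$ in multi-index notation.
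\item[iv.] $\|e^{w'Aw/2}\|_r^2=\det(I-r^2A^2)^{-1/2}$ for symmetric $A$ with $r\|A\|<1$. By ii and iii this reduces to $\sum_j\binom{2j}j(u/2)^{2j}=(1-u^2)^{-1/2}$.
\end{itemize}
On $\mathcal E_{i-1}$ we have $\|\Gamma^{-1/2}\|^2\le2$ and $\|\Gamma^{-1}-I\|\le4\ell\sqrt\kappa$. These facts then give
\begin{equation}\label{logF}
\log\|F\|_T^2\le N\big(\|\psi\|_{4T}^2-1\big)+CNT^2\ell^2\kappa/M^2 .
\end{equation}
The derivatives of $\psi$ are $\psi^{(k)}(0)=E(s+\mathrm iZ_0/\sqrt M)^k$, where $Z_0$ is an independent standard normal and $\mathrm i^2=-1$. By (\ref{mom}), the first two vanish and the third equals $Es^3$. For $k\ge4$, the bounds $E|s|^k\le(3\rho)^{k-2}/M$ and $M^{-1/2}\le\rho$ give $|\psi^{(k)}(0)|\le M^{-1}(C\rho)^{k-2}k^{k/2}$. Using $k^k\le e^kk!$ and (\ref{rates}), which implies $T\rho^2\to0$,
\[
\|\psi\|_{4T}^2-1\le\frac{CT^3}{M^4\rho^2}+\frac{CT^2}{M^2}\sum_{k\ge4}(CT\rho^2)^{k-2}\le\frac{C(T+T^4\kappa^4)}{M^2}.
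\]
Substituting in (\ref{logF}),
\[
N\log\|F\|_T^2\le C\big(T\kappa^2+T^4\kappa^6+\ell^2T^2\kappa^3\big)\to0
\]
by (\ref{rates}). With (\ref{fock}), this proves (\ref{goal}). \qed

\subsection{Proof of Theorem \ref{t2}}

We again use two lemmas. The second is needed only to prove the first. A \emph{sample tuple} consists of one point from each block.

\begin{lemma}[Consequence of Passing]\label{l3}
There are absolute constants $\delta_0>0$, $n_0$ and $C$ with the following property. Let $k\in\{2,4\}$ and $n\ge n_0$. Fix a partition whose cells have at most $b/N$ units. Let the $kn$ vectors be i.i.d.\ from any law $\mu$ on $[-1,1]^N$. If the check of order $k$ passes at level $b$ with probability at least $1-\delta_0$, then
\[
\sum_{(i,j)\in\mathcal D}(E_\mu z_iz_j)^k\le C\big\{b(\log n)^kn^{-k/2}+N^2n^{-k}\big\}.
\]
\end{lemma}

\begin{lemma}[Covering Unseen Tuples]\label{l4}
Draw $k$ independent blocks of $n$ i.i.d.\ points from a law $\mu$. Let $\mathcal T$ be a set of $k$-tuples that, with probability at least $1/2$, contains no sample tuple. Then there are sets $\mathcal T_J$ of $|J|$-tuples, for $\emptyset\ne J\subseteq[k]$, with $\mu^{|J|}(\mathcal T_J)\le2^{k+1}n^{-|J|}$, such that almost every $(z^1,\dots,z^k)\in\mathcal T$ has $z^J:=(z^r)_{r\in J}\in\mathcal T_J$ for some $J$.
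\end{lemma}

\subsubsection{Main Proof}

By Bernstein's inequality, outside an event of negligible probability, all half-sample and full-sample covariances differ from the $\sigma_{ij}$ by less than $\ell/\sqrt T$. We discard this event. Uncorrelated units are then never linked, and $|\sigma_{ij}|\le2\ell/\sqrt T$ on $\mathcal D$. By the sub-Gaussian tails, $Ez_iz_j$ differs from $2\sigma_{ij}/\ell^2$ by a negligible amount.

\emph{Step 1: accepted partitions omit little covariance.} We claim that for some $\eta_T\to0$, uniformly over $\mathcal P(a)\cup\mathcal B$,
\begin{equation}\label{omit}
P\Big(\text{accept and }\ \frac1N\sum_{(i,j)\in\mathcal D}|\sigma_{ij}|>\eta_T\Big)\to0 .
\end{equation}
On $\mathcal B$, at most $N\ell$ covariances are nonzero, so the normalized sum is at most $2\ell^2/\sqrt T$. On $\mathcal P(a)$ with $a<1/2$, it is zero.

In the remaining cases, condition on the first half of the sample, which fixes $\hat g$. We may assume that its cells have at most $\ell$ units. If the conclusion of Lemma \ref{l3} fails for $k=2$ or $k=4$, then all batches pass with probability at most $(1-\delta_0)^\ell\to0$. If it holds for both, Assumption \ref{a2} gives
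\[
\frac1N\sum_{\mathcal D}|\sigma_{ij}|\le\frac{T^{a(k-1)}}N\sum_{\mathcal D}\sigma_{ij}^k\lesssim T^{a(k-1)}\big(T^{-k/2}+T^{c-k}\big),\qquad k\in\{2,4\}.
\]
The right side tends to zero polynomially for $k=2$ if $a<2-c$, and for $k=4$ if $a<\min\{2/3,(4-c)/3\}$. This proves (\ref{omit}). Thus, on acceptance and outside an event of probability $o(1)$,
\begin{equation}\label{vhat}
|\hat v-v|\le\eta_T+\ell^2/\sqrt T\quad\text{and}\quad v\le C\ell .
\end{equation}

\emph{Step 2: validity.} Since $\Var(\bar Y)\le C/T$, the long interval misses $\beta$ with probability $O(\ell^{-2})$. It suffices to show that the probability of accepting and missing $\beta$ is at most $\alpha+o(1)$. For this we need only consider sequences of laws along which the probability of acceptance is bounded away from zero.

Along such a sequence, (\ref{vhat}) forces $v\le C\ell$. Let $S_t=N^{-1/2}\sum_iU_{it}$, with time average $\bar S$. Then $\bar S\to0$ in probability and $\hat S_t=S_t-\bar S$. Put $S_t^*=S_t1\{|S_t|\le2\ell^2\}$. By Chebyshev's inequality, $T^{-1}\sum_tS_t^{*2}-ES_1^{*2}\to0$ in probability. On acceptance, and outside an event of probability $o(1)$, we have $S_t=S_t^*$ for all $t$ and
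\[
v-o(1)\le\hat v-1/\ell\le\frac1T\sum_t\hat S_t^2\le\frac1T\sum_tS_t^{*2}\le ES_1^{*2}+o(1).
\]
The two ends are not random, and the chain holds with positive probability. Hence $E[S_1^21\{|S_1|>2\ell^2\}]\to0$. As $v\ge v_0$, Lindeberg's condition holds, and $\sqrt{NT/v}\,(\bar Y-\beta)$ is asymptotically standard normal. Together with (\ref{vhat}), this gives the required bound.

\emph{Step 3: acceptance on $\mathcal B$.} Each cell of $\hat g$ lies within one independent group, so it has at most $\ell$ units. The variable $S_t$ is sub-Gaussian with variance proxy $C\ell$. Hence $\max_t|\hat S_t|=O_p(\ell)$ and $T^{-1}\sum_t\hat S_t^2=v+O_p(\ell/\sqrt T)$. Also $|\hat v-v|\le3\ell^2/\sqrt T$. Oracle length follows once we show that all checks pass with probability tending to one.

Condition on $\hat g$ and write $K=K^{\rm in}+K^{\rm out}$, where $K^{\rm in}$ sums over the pairs of $\mathcal D$ within a group. There are at most $N\ell$ such pairs. By Hoeffding's inequality, all their block averages of $z_iz_j$ are at most $2\ell/\sqrt n$ in absolute value, outside an event of negligible probability. Thus
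\[
|\bar K_J^{\rm in}(t_J)|\le16N\ell^5n^{-(k-|J|)/2}.
\]

The kernel $K^{\rm out}$ sums over all pairs in different groups. With $y_i=\prod_rz_i^r$, it differs from $(\sum_iy_i)^2$ by at most $N\ell$. Each $z_i^r$ is symmetric, so the group sums of the $y_i$ are independent and centered. Hoeffding's inequality then gives $\|K^{\rm out}\|_{L^\ell}\le CN\ell^2$. Moreover, $K^{\rm out}$ has mean zero in each argument when the others are held fixed. By symmetrization and Khintchine's inequality, each average over a block multiplies the $L^\ell$ norm by at most $C\sqrt{\ell/n}$. Hence
\[
\|\bar K_J^{\rm out}(t_J)\|_{L^\ell}\le CN\ell^4n^{-(k-|J|)/2}.
\]
By Markov's inequality, $|\bar K_J^{\rm out}(t_J)|$ exceeds $N\ell^5n^{-(k-|J|)/2}$ with probability at most $(C/\ell)^\ell$, which is negligible. Since $17N\ell^5\le b$, a union bound completes the proof. \qed

\subsubsection{Proof of Lemma \ref{l3}}

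With $y_i=\prod_rz_i^r$, we have
\begin{equation}\label{pos}
K=\Big(\sum_iy_i\Big)^2-\sum_{\text{cells}}\Big(\sum_{i\in\text{cell}}y_i\Big)^2\ge-b .
\end{equation}
Let $H=\min\{K,b\}$, so that $|H|\le b$. Let $H_J(z^J)$ be $H$ with the arguments outside $J$ integrated against $\mu$. Put $e_j=\max\{n^{-(k-j)/2},1/n\}$.

\emph{Step 1: from sample averages to integrals.} We use the following consequence of \citet[Theorem 4]{mp}. If $f_1,\dots,f_n$ are i.i.d.\ and $|f_t|\le b$, then with probability at least $1-n^{-5}$,
\begin{equation}\label{eb}
|Ef_1|\le\Big|\frac1n\sum_tf_t\Big|+C\log n\Big(\frac{\max_t|f_t|}{\sqrt n}+\frac bn\Big).
\end{equation}
For disjoint $I,J\subseteq[k]$, obtain $H_{J,I}$ from $H$ by fixing the arguments in $J$ at sample points, integrating those in $I$, and averaging the others over their blocks. For $r\notin I\cup J$, condition on all blocks except block $r$. The $n$ values of $H_{J\cup\{r\},I}$ are then i.i.d., with sample mean $H_{J,I}$ and expectation $H_{J,I\cup\{r\}}$. Apply (\ref{eb}) to all of these at most $Cn^3$ collections.

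If the check passes, then $H=K$ on all sample tuples, so $|H_{J,\emptyset}|\le be_{|J|}$. Since $e_{j+1}\le\sqrt n\,e_j$ and $e_j\ge1/n$, induction on $|I|$ gives $|H_{J,I}|\le(C\log n)^{|I|}be_{|J|}$. Put $\tilde b=(C\log n)^kb$ with this $C$. Let $\mathcal T$ be the set of $k$-tuples for which
\[
K>b\quad\text{or}\quad|H_J(z^J)|>\tilde be_{|J|}\ \text{ for some }J\ne\emptyset .
\]
With probability at least $1-\delta_0-Cn^{-2}\ge1/2$, no sample tuple lies in $\mathcal T$. Let $\mathcal T_J$ be the sets from Lemma \ref{l4}.

\emph{Step 2: removing exceptional points.} By symmetry, $H_{\{r\}}$ does not depend on $r$. Let $G$ be the set of points $z$ that lie in no $\mathcal T_{\{r\}}$ and satisfy $|H_{\{1\}}(z)|\le\tilde be_1$. The last condition fails on a set of measure at most $1/n$, since the first block avoids that set with probability at least $1/2$. Hence $\mu(G^c)\le129/n$.

Let $\mu'=\mu(\cdot\mid G)$, and use primes for quantities computed under $\mu'$. All $kn$ points fall in $G$ with probability at least an absolute constant $c_0>0$. Take $\delta_0=c_0/300$. Under $\mu'$, the check then fails with probability at most $1/300$.

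We have $\mu'\le2\mu$. Under $\mu'$, almost every tuple in $\mathcal T$ is covered by some $\mathcal T_J$ with $|J|\ge2$, so $P'(\mathcal T)\le Cn^{-2}$. Also $|H_J'-H_J|\le Cb/n$. Put $u=\tilde bn^{-k/2}$. Because $k\le4$, we obtain
\begin{equation}\label{proj}
\sup_G|H'_{\{r\}}|\le Cnu\quad,\quad E'(H_J')^2\le C\big(\tilde b^2e_{|J|}^2+b^2n^{-2}\big)\le Cn^{|J|}u^2\quad(|J|\ge2).
\end{equation}

\emph{Step 3: the truncated kernel has a small mean.} Let $\bar H$ be the average of $H$ over all sample tuples. Its Hoeffding decomposition under $\mu'$ is $\bar H=A+\mathrm{Rem}$, where
\[
A=E'H+\frac1n\sum_{r=1}^k\sum_{t=1}^n\big(H'_{\{r\}}(z^r_t)-E'H\big)\quad,\quad E'\mathrm{Rem}^2\le\sum_{|J|\ge2}n^{-|J|}E'(H'_J)^2\le Cu^2 .
\]
When the check passes, $|\bar H|\le u$. By Chebyshev's inequality, $P'(|A|>C_1u)\le1/150$ for an absolute constant $C_1$.

By (\ref{proj}), $A-E'H$ is a sum of independent centered terms bounded by $C_2u$, for an absolute constant $C_2$. If $E'A^2\ge C_2^2u^2$, then
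\[
E'A^4\le8(E'H)^4+24\Var'(A)^2+8C_2^2u^2\Var'(A)\le32(E'A^2)^2 .
\]
The Paley--Zygmund inequality then gives $P'(A^2>E'A^2/2)\ge1/128$, which forces $E'A^2\le2C_1^2u^2$. In either case, $|E'H|=|E'A|\le Cu$.

\emph{Step 4: undoing the truncation.} Let $\tau_{ij}=E'z_iz_j$. Then $E'K=\sum_{\mathcal D}\tau_{ij}^k$ and $E'[K\mid z^J]\le\sum_{\mathcal D}|\tau_{ij}|^{k-|J|}$. By (\ref{pos}), $K+b\ge0$, so almost surely under $\mu'$,
\[
K-H\le(K+b)\sum_{|J|\ge2}1\{z^J\in\mathcal T_J\}.
\]
Taking expectations,
\[
\sum_{\mathcal D}\tau_{ij}^k\le Cu+C\sum_{m=2}^kn^{-m}\Big(b+\sum_{\mathcal D}|\tau_{ij}|^{k-m}\Big).
\]
Here $bn^{-2}\le u$. By Young's inequality, $Cn^{-m}|\tau|^{k-m}\le\tau^k/(2k)+C'n^{-k}$. Rearranging gives $\sum_{\mathcal D}\tau_{ij}^k\le C(u+N^2n^{-k})$. Since $|E_\mu z_iz_j-\tau_{ij}|\le C/n$, the lemma follows. \qed

\subsubsection{Proof of Lemma \ref{l4}}

Consider the functions $w\ge0$ that vanish off $\mathcal T$ and satisfy
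\[
w_J:=E[w\mid z^J]\le n^{|J|-k}\quad\text{for every }\emptyset\ne J\subseteq[k].
\]
They form a nonempty, closed, bounded, convex subset of $L^2(\mu^k)$, so one of them maximizes $Ew$. Let $Z$ be the sum of this $w$ over all sample tuples. Grouping pairs of tuples by the set of indices they share gives
\[
\Var(Z)\le\sum_{J\ne\emptyset}n^{2k-|J|}Ew_J^2\le2^kn^kEw=2^kEZ .
\]
By the second moment inequality, $1/2\ge P(Z>0)\ge EZ/(EZ+2^k)$. Hence $Ew\le2^kn^{-k}$. Put $\mathcal T_J=\{w_J>n^{|J|-k}/2\}$. Markov's inequality gives the stated bound on its measure.

Let $\mathcal U$ be the part of $\mathcal T$ that these sets do not cover. Adding $\frac12n^{-k}1_{\mathcal U}$ to $w$ leaves $w_J$ unchanged on $\mathcal T_J$ and raises it by at most $\frac12n^{-k}$ elsewhere. All constraints still hold. By maximality, $\mu^k(\mathcal U)=0$. \qed

\end{document}
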